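# Which Variable Is the Response in a Semiparametric Mixture of Regressions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all bivariate densities under which each variable follows a finite mixture of linear regressions on the other, with constant mixing proportions. The marginal and error densities are arbitrary, and no moment or smoothness conditions are imposed. Apart from independence, the only solutions are finite mixtures of bivariate normal densities that share the same two marginals. This is a mixture analogue of the Darmois–Skitovich theorem. For dependent variables and a common error density, it shows that the response is identifiable whenever that density is nonnormal or there are at least three components. We extend the characterization to several predictors and derive sufficient conditions for the identifiability of directed graphs and the irreversibility of mixture autoregressions.

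## 1 Introduction

A mixture of regressions describes a population made up of unobserved groups, each with its own relationship between a response $Y$ and a predictor vector $\mathbf X$. In the semiparametric model of Hunter and Young (2011), the joint density is

$$\psi(\mathbf x,y)=h(\mathbf x)\sum_{j=1}^m\lambda_j f(y-a_j-\mathbf x^\top\boldsymbol\beta_j).\tag{1}$$

The $\lambda_j$ are positive and sum to one, the pairs $(a_j,\boldsymbol\beta_j)$ are distinct, and the densities $h$ and $f$ are unspecified. Hunter and Young show that $\psi$ determines the parameters if $f$ has median zero, no two regression surfaces are parallel, and the support of $h$ contains an open set.

That result takes as given which coordinate is the response. With both $h$ and $f$ free, it is natural to ask whether $\psi$ determines this as well.

Consider, for example, the tone perception data analyzed by Hunter and Young, to which they fit two lines with slopes of about 0.12 and 0.98. In that experiment the roles of the variables are fixed by design. Had the same scatterplot come from an observational study, one analyst might have fitted a mixture of regressions of $Y$ on $X$ and another a mixture of regressions of $X$ on $Y$. Could both models be correct? Our results show that they could not. A density of the form (1) with these two slopes has no reverse model, however many components and whatever error densities the reverse model uses.

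Section 2 formulates the question and reviews earlier work. Section 3 gives the complete list of reversible models. Section 4 treats directed graphs and time series, and Section 5 gives a consistent rule for choosing the response. The examples in Section 6 show why the assumptions are needed. All proofs are in the appendices.

## 2 Two directions of regression

We allow each component its own error density. We say that $Y$ follows a *finite mixture of linear regressions* on $\mathbf X$ if its conditional density is

$$\sum_{j=1}^m\lambda_j f_j(y-\mathbf x^\top\boldsymbol\beta_j),\tag{2}$$

where the $\lambda_j$ are positive constants, the $\boldsymbol\beta_j$ are distinct, and the $f_j$ are arbitrary Lebesgue densities. Intercepts are absorbed into the $f_j$. Model (1) takes this form once parallel components are merged.

For a pair $(X,Y)$ with density $\psi$ and marginals $h$ and $k$, the question is when the two equations

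$$\psi(x,y)=h(x)\sum_{j=1}^{m}\lambda_j f_j(y-b_jx),\tag{3}$$

$$\psi(x,y)=k(y)\sum_{\ell=1}^{m'}\pi_\ell\, g_\ell(x-d_\ell y)\tag{4}$$

can both hold almost everywhere. We call (3) the forward model and (4) the reverse model. As in (2), the weights are positive, the $b_j$ are distinct, and the $d_\ell$ are distinct. Three lines of earlier work bear on this question.

1. **Identifiability with a known response.** Following Hunter and Young (2011), Kitamura and Laage (2018) and Ma et al. (2018) obtained identifiability results that allow component-specific error distributions. These results compare two models with the same response.

2. **A single component.** When $m=m'=1$, the theorem of Darmois and Skitovich (Kagan et al., 1973, Theorem 3.1.1) implies that $X$ and $Y$ are independent or jointly normal. This fact underlies the identifiability of linear non-Gaussian causal models (Shimizu et al., 2006). Weiss (1975) proved a related result on the time reversal of linear processes.

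3. **Mixtures of additive noise models.** The closest work we know of is that of Hu et al. (2018), who study the direction of a mixture of nonlinear regressions. They derive differential equations, involving the third derivative of $\log h$, as conditions for a reverse model, and they argue that these are unlikely to hold. They do not determine the solutions. Their argument also takes each reverse component to be a forward mixture in its own right.

In the linear case, establishing such a correspondence between components is the main difficulty. Equations (3) and (4) need not refer to the same latent groups, and a reverse component might draw its mass from parts of several forward components.

## 3 Reversibility and identifiability of the response

One family of solutions is easy to describe. Mix finitely many bivariate normal densities with the same marginals and different correlations. The component label is then independent of $X$ and also independent of $Y$, so both (3) and (4) hold.

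To see informally why there are no other dependent solutions, multiply $\psi$ by $e^{sx}$ and renormalize. Each forward component is still a regression with independent errors, and so is each reverse component. As $s$ grows, $X$ moves far into its tail, where the regression lines are widely separated. The mixture then falls apart into single components, to which the classical theorem applies. To make this rigorous, we must show that $X$ is unbounded, has exponential moments, and has bounded variance along a suitable sequence of tilts. All three properties turn out to follow from (3) and (4).

**Theorem 1** *(One predictor) Suppose that (3) holds with at least one $b_j\neq0$. Then (4) holds for some finite $m'$ if and only if there are constants $\mu_X,\mu_Y$ and $\sigma_X,\sigma_Y>0$, with $|b_j|\sigma_X<\sigma_Y$ for all $j$, such that*

$$h=N(\mu_X,\sigma_X^2),\qquad f_j=N(\mu_Y-b_j\mu_X,\ \sigma_Y^2-b_j^2\sigma_X^2),\quad 1\le j\le m.\tag{5}$$

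*In that case $k=N(\mu_Y,\sigma_Y^2)$ and $m'=m$. After relabeling,*

$$\pi_j=\lambda_j,\qquad d_j=b_j\sigma_X^2/\sigma_Y^2,\qquad g_j=N(\mu_X-d_j\mu_Y,\ \sigma_X^2-d_j^2\sigma_Y^2).$$

The condition that some $b_j\ne0$ says exactly that $X$ and $Y$ are dependent (Lemma 1 in Appendix A). With further predictors, the means may vary, but only affinely.

**Theorem 2** *(Several predictors) Suppose that $(X,Y,\mathbf Z)$ has a density and that the conditional density of $Y$ is*

$$\sum_{j=1}^m\lambda_jf_j(y-b_jx-\mathbf z^\top\boldsymbol\gamma_j),$$

*with positive weights, distinct pairs $(b_j,\boldsymbol\gamma_j)$, and at least one $b_j\ne0$. Then $X$ follows a finite mixture of linear regressions on $(Y,\mathbf Z)$ if and only if there are affine functions $\mu_X(\mathbf z),\mu_Y(\mathbf z)$ and constants $\sigma_X,\sigma_Y>0$ such that*

- *$X\mid\mathbf Z=\mathbf z$ is $N(\mu_X(\mathbf z),\sigma_X^2)$, and*
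- *$f_j(\,\cdot-\mathbf z^\top\boldsymbol\gamma_j)$ is the $N(\mu_Y(\mathbf z)-b_j\mu_X(\mathbf z),\ \sigma_Y^2-b_j^2\sigma_X^2)$ density for all $j$ and $\mathbf z$.*

*In that case the $b_j$ are distinct.*

**Corollary 1** *(A common error density) In Model (1), let $X$ be a predictor with a nonzero coefficient in some component, and let $\mathbf Z$ contain the other predictors, if any. Then $X$ follows a finite mixture of linear regressions on $(Y,\mathbf Z)$ if and only if all of the following hold:*

1. *The density $f$ is normal.*
2. *$X\mid\mathbf Z=\mathbf z$ is normal, with affine mean $\mu_X(\mathbf z)$ and constant variance.*
3. *Either $m=1$, or else $m=2$, the two coefficients of $X$ are $b$ and $-b$, and the two regression surfaces meet where $x=\mu_X(\mathbf z)$.*

Thus mixing makes the response easier to identify. A single regression with a normal predictor and normal errors can always be reversed. A dependent mixture of three or more regressions with a common error density never can. Parallel components are permitted in Corollary 1.

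**Remark:** The form (3) is preserved when $Y$ is replaced by $\alpha Y+\beta X$ with $\alpha\neq0$, so Theorem 1 also applies to every other linear combination of the two variables. If $m\ge2$ in (3) and one of $h,f_1,\dots,f_m$ is nonnormal, then $X$ is, up to scale, the only linear combination that can serve as the predictor.

## 4 Graphs and time series

We say that a finite mixture of linear regressions satisfies *Condition N* if some $f_j$ in (2) is nonnormal, or if it has the common-error form in (1) with $m\ge3$. By Theorem 2 and Corollary 1, the response of such a mixture cannot be exchanged with any predictor on which it depends.

A *mixture model on a directed acyclic graph* $G$ is a joint density that factorizes according to $G$ in the following way. Nodes without parents have arbitrary densities. Every other node follows a finite mixture of linear regressions on its parents, and each parent has a nonzero coefficient in at least one component.

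**Theorem 3** *Suppose that a density is a mixture model on $G$ and that Condition N holds at every node of $G$ that has parents. If the density is also a mixture model on $G'$, then $G'=G$.*

Condition N is not required of the model on $G'$, and neither faithfulness nor a strictly positive density is assumed. The passage from two variables to a graph follows the strategy of Peters et al. (2014).

The same characterization applies to mixture autoregressions, such as those of Wong and Li (2000).

**Corollary 2** *Let $(W_t)$ be strictly stationary. Suppose that $W_t$ follows a finite mixture of linear regressions on $(W_{t-1},\dots,W_{t-p})$ that satisfies Condition N and has a nonzero coefficient at lag $p\ge1$. Then $(W_t)$ is not time reversible.*

## 5 A minimum distance rule

The direction can also be recovered from an independent sample of size $n$ from $\psi$. Fix an integer $M$. Let $\mathcal F_M$ and $\mathcal R_M$ be the sets of bivariate distribution functions with densities of the forms (3) and (4), respectively, and at most $M$ components. Let $F_n$ be the empirical distribution function. We declare $Y$ to be the response if

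$$\inf_{F\in\mathcal F_M}\|F_n-F\|_\infty<\inf_{F\in\mathcal R_M}\|F_n-F\|_\infty.\tag{6}$$

**Proposition 1** *Suppose that $\psi$ satisfies (3) with $m\le M$ and some $b_j\ne0$, and is not of the form (5). Then (6) fails with probability at most $Ce^{-cn}$, where $C,c>0$ depend only on $\psi$ and $M$.*

The rule needs no bandwidth or moment assumption. We make no claim about the cost of computing the two infima.

## 6 Examples

### 6.1 Infinitely many components

Let $X$ and $\epsilon$ be independent gamma variables with a common scale, and put $Y=X+\epsilon$. Then $X=DY$, where $D$ has a beta distribution and is independent of $Y$. Thus Theorem 1 fails for general random coefficient models, even when the forward model has a single component.

There are also examples with additive errors in both directions. Take independent gamma variables $G_0,G_1,G_2$ with a common scale, and put $X=G_0+G_1$ and $Y=G_0+G_2$. Then $Y=BX+G_2$ and $X=DY+G_1$, where the slopes are beta distributed and the three variables on each right side are independent. This is the beta-gamma construction used by Lewis et al. (1989).

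### 6.2 Covariate-dependent proportions

Every finite mixture of bivariate normal densities is a mixture of linear regressions in both directions if the proportions may depend on the predictor. Most of these mixtures have nonnormal marginals, so Theorem 1 requires constant proportions.

### 6.3 Singular distributions

Let $X$ have any density. Let $Y$ equal $X$ with probability $1/2$ and an independent copy of $X$ otherwise. In either direction this is a mixture with slopes 1 and 0, in which one error is degenerate. The assumption of a joint density therefore cannot simply be dropped.

## 7 Discussion

For dependent variables with a joint density, a finite mixture of linear regressions can be reversed only within one explicit normal family. In particular, the only dependent bivariate exceptions in the model of Hunter and Young are the ordinary bivariate normal and a normal mixture with correlations $\rho$ and $-\rho$.

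Several questions remain. We do not know whether Theorem 1 holds with countably many components, a case that lies between our result and the examples of Section 6.1. The constant $c$ in Proposition 1 comes from a compactness argument, and an explicit bound would be useful. Finally, exponential tilting preserves the structure of both models only because the regressions are linear, so nonlinear mixtures will need another method.

## A Proof of Theorem 1

We use the following case of the **Darmois–Skitovich theorem**. If $U$ and $V$ are independent, and $\alpha_1U+\alpha_2V$ is independent of $\beta_1U+\beta_2V$ with all four coefficients nonzero, then $U$ and $V$ are normal, possibly degenerate. We also use the fact that a real-analytic function on Euclidean space that vanishes on a set of positive measure vanishes everywhere.

### A.1 Preliminaries

**Lemma 1** *Suppose that $(\mathbf U,\mathbf V)$ has a density, where $\mathbf V$ may be absent, and that $Y$ follows a finite mixture of linear regressions on $(\mathbf U,\mathbf V)$. Then $Y$ and $\mathbf U$ are conditionally independent given $\mathbf V$ if and only if all coefficients of $\mathbf U$ are zero.*

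**Proof:** Zero coefficients clearly give conditional independence. For the converse, let $(\boldsymbol\alpha_j,\boldsymbol\gamma_j)$ be the coefficient vectors, and fix $t\ne0$ so small that no characteristic function $\hat f_j$ vanishes at $t$. The conditional characteristic function of $Y$ at $t$ is

$$\Psi(\mathbf u,\mathbf v)=\sum_j\lambda_j\hat f_j(t)\exp\{\mathrm it(\mathbf u^\top\boldsymbol\alpha_j+\mathbf v^\top\boldsymbol\gamma_j)\}.$$

Let $\mathbf U'$ be a conditionally independent copy of $\mathbf U$ given $\mathbf V$. Then $(\mathbf U,\mathbf U',\mathbf V)$ has a density, and $\Psi(\mathbf U,\mathbf V)=\Psi(\mathbf U',\mathbf V)$ almost surely. By analyticity, $\Psi$ does not depend on $\mathbf u$. Differentiating in $\mathbf u$ and using the linear independence of distinct exponentials gives $\boldsymbol\alpha_j=0$ for all $j$. ∎

If (5) holds, each $h(x)f_j(y-b_jx)$ is a bivariate normal density whose second marginal is $N(\mu_Y,\sigma_Y^2)$. Factoring each of these densities in the other order gives (4). This proves sufficiency.

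For the rest of this appendix, assume (3) and (4) with some $b_j\neq0$. By Lemma 1, some $d_\ell\ne0$ as well, so **the assumptions are symmetric in $X$ and $Y$**. By drawing labels $J$ and $L$ from their conditional distributions given $(X,Y)$, we may write

$$Y=b_JX+\epsilon,\qquad X=d_LY+\eta$$

on one probability space. Here $(J,\epsilon)$ is independent of $X$, and $(L,\eta)$ is independent of $Y$. We write $\epsilon_j$ and $\eta_\ell$ for variables with densities $f_j$ and $g_\ell$, independent of the other variables with which they appear. The letter $C$ denotes a finite constant whose value may change.

### A.2 The two models have no reciprocal slopes

**Lemma 2** *For all $j$ and $\ell$, we have $b_jd_\ell\ne1$.*

**Proof:** Suppose otherwise. After relabeling and rescaling $Y$, we may assume that $b_1=d_1=1$. Fix finite-valued versions of all densities. Put $F(u)=\lambda_1f_1(u)$ and $G(u)=\pi_1g_1(-u)$, and define

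$$r_u(x)=\sum_{j\ne1}\lambda_jf_j\big(u+(1-b_j)x\big),\qquad \tilde r_u(x)=\sum_{\ell\ne1}\pi_\ell g_\ell\big((1-d_\ell)x-d_\ell u\big).$$

The slopes in each model are distinct, so $r_u$ and $\tilde r_u$ are integrable in $x$ for each $u$. Setting $y=x+u$ in (3) and (4) shows that, for almost every $u$,

$$h(x)\{F(u)+r_u(x)\}=k(x+u)\{G(u)+\tilde r_u(x)\}\quad\text{for a.e. }x.\tag{7}$$

Choose two such values $u\ne v$ with $F(u)G(v)>0$. By interchanging them if necessary, we may also assume that $F(u)G(v)\ge F(v)G(u)$. Let $\Delta=u-v$. Applying (7) at $(x,u)$ and then at $(x+\Delta,v)$ gives

$$\begin{aligned}h(x)F(u)G(v)&\le k(x+u)G(v)\{G(u)+\tilde r_u(x)\}\\&\le h(x+\Delta)\{F(v)+r_v(x+\Delta)\}\{G(u)+\tilde r_u(x)\}.\end{aligned}$$

Hence $h(x)\le h(x+\Delta)\{1+e(x)\}$ almost everywhere, where

$$e(x)=\frac{F(v)\tilde r_u(x)+G(u)r_v(x+\Delta)+r_v(x+\Delta)\tilde r_u(x)}{F(u)G(v)}.$$

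An integrable function is summable along the progression $x,x+\Delta,x+2\Delta,\dots$ for almost every $x$. For almost every $x$, therefore, $\sum_ne(x+n\Delta)<\infty$ and $h(x+n\Delta)\to0$. It follows that

$$h(x)\le h(x+n\Delta)\prod_{i=0}^{n-1}\{1+e(x+i\Delta)\}\longrightarrow0.$$

This is impossible, since $h$ is a density. ∎

### A.3 Exponential moments

**Lemma 3** *For some $\delta>0$, both $Ee^{\delta|X|}$ and $Ee^{\delta|Y|}$ are finite.*

**Proof:** Fix $j$ with $b_j\ne0$, and choose $a$ so that the event $A=\{J=j,\ |\epsilon|\le a\}$ has positive probability. This event is independent of $X$. On $A$ we have $Y=b_jX+\epsilon$ and $\eta=(1-b_jd_L)X-d_L\epsilon$. By Lemma 2, there are $c\in(0,1)$ and $r_0\ge1$ such that

$$\min(|Y|,|\eta|)\ge c|X|\quad\text{on }A\cap\{|X|>r_0\}.\tag{8}$$

We first show that the means are finite. Since $Y$ and $\eta$ are independent, (8) gives

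$$P(A)P(|X|>r)\le P(|Y|>cr)\,P(|\eta|>cr),\qquad r\ge r_0.$$

Let $T(r)=P(|X|>r)+P(|Y|>r)$. We have $|\eta|\le|X|+\max_\ell|d_\ell|\,|Y|$, and the same argument applies with $X$ and $Y$ exchanged. Thus there is $c_1\in(0,1)$ such that $T(r)\le CT(c_1r)^2$ for all large $r$. If $r_1$ is large enough that also $CT(r_1)\le1/2$, induction gives $CT(r_1c_1^{-n})\le2^{-2^n}$. In particular, $E|X|$ and $E|Y|$ are finite.

Next we use truncated submultiplicative weights, a device familiar from the study of convolution tails (compare Foss and Korshunov, 2007). For $0\le\delta\le1$ and $N>0$, put

$$w(x)=e^{\delta\min(|x|,N)},\qquad W(x)=(1+|x|)w(x),\qquad M(\delta)=EW(X)\ge1.$$

Both weights are even, and they satisfy $w(x+y)\le w(x)w(y)$ and $W(x+y)\le W(x)W(y)$. The constants below do not depend on $\delta$ or $N$.

On $\{L=\ell\}$ we have $W(d_\ell Y)\le W(X)W(\eta)$. For any $a'>0$, therefore,

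$$\pi_\ell\,P(|\eta_\ell|\le a')\,EW(d_\ell Y)\le(1+a')e^{a'}M(\delta).$$

Taking $a'$ large gives $EW(d_\ell Y)\le CM(\delta)$. Exchanging the two summands gives $EW(\eta_\ell)\le CM(\delta)$. It follows that $E\{|Y|w(d_\ell Y)\}\le CM(\delta)$; when $d_\ell=0$, this holds because $E|Y|<\infty$. By (8),

$$\begin{aligned}P(A)\,E\{X^2w(X);\,|X|>r_0\}&\le c^{-2}E\{|Y|\,|\eta|\,w(d_LY)w(\eta)\}\\&=c^{-2}\sum_\ell\pi_\ell\,E\{|Y|w(d_\ell Y)\}\,E\{|\eta_\ell|w(\eta_\ell)\}\\&\le CM(\delta)^2.\end{aligned}$$

Consequently,

$$M'(\delta)\le E\{|X|(1+|X|)w(X)\}\le CM(\delta)^2.$$

Integrating gives $1/M(\delta)\ge(1+E|X|)^{-1}-C\delta$. For small $\delta>0$, this bounds $M(\delta)$ uniformly in $N$. Letting $N\to\infty$ proves the claim for $X$, and the claim for $Y$ follows by symmetry. ∎

**Lemma 4** *For all $j$ and $\ell$, we have $|b_jd_\ell|<1$.*

**Proof:** We compute polynomial canonical correlations in the manner of Lancaster (1958). By Lemma 3, the variables $X,Y,\epsilon,\eta$ have all moments. Let $H_n$ and $K_n$ be the monic orthogonal polynomials of degree $n$ for $h$ and $k$. By (3), $E\{K_n(Y)\mid X=x\}$ is a polynomial of degree at most $n$ in which the coefficient of $x^n$ is $\sum_j\lambda_jb_j^n$. The analogous statement follows from (4). Thus

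$$E\{H_n(X)K_n(Y)\}=\Big(\sum_j\lambda_jb_j^n\Big)EH_n(X)^2=\Big(\sum_\ell\pi_\ell d_\ell^n\Big)EK_n(Y)^2.$$

For $n\ge1$, we obtain

$$\sum_{j,\ell}\lambda_j\pi_\ell(b_jd_\ell)^n=\operatorname{Corr}\{H_n(X),K_n(Y)\}^2\in[0,1].$$

Large even values of $n$ show that $|b_jd_\ell|\le1$. No product equals $1$, by Lemma 2. If one equaled $-1$, the sum would therefore be negative for large odd $n$. ∎

### A.4 Exponential tilting

Let $\kappa_X(s)=\log Ee^{sX}$ and $\kappa_Y(t)=\log Ee^{tY}$. When $\kappa_X(s)<\infty$, let $P_s$ be the probability measure with density $e^{sX-\kappa_X(s)}$ relative to $P$. It has two properties.

- **(T1)** Under $P_s$, the pair $(J,\epsilon)$ keeps its distribution and remains independent of $X$.
- **(T2)** Under $P_s(\,\cdot\mid L=\ell)$, the variables $Y$ and $\eta$ are independent, and $Y$ has density proportional to $e^{d_\ell sy}k(y)$.

The second property holds because $e^{sX}=e^{d_\ell sY}e^{s\eta}$ on $\{L=\ell\}$. This factorization also shows that $\kappa_Y(d_\ell s)<\infty$.

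**Lemma 5** *The functions $\kappa_X$ and $\kappa_Y$ are finite everywhere, and*

$$|\kappa_X'(s)|+|\kappa_Y'(s)|\le C(1+|s|).$$

**Proof:** Rescale $Y$ so that $\max_j|b_j|=\max_\ell|d_\ell|=\rho$. Lemma 4 gives $0<\rho<1$. Fix $j$ with $|b_j|=\rho$.

By (T1) and Jensen's inequality,

$$E_se^{tY}\ge\lambda_j\exp\{tE\epsilon_j+\kappa_X(s+b_jt)-\kappa_X(s)\}.$$

By (T2), the same expectation is a weighted average of the numbers $\exp\{\kappa_Y(d_\ell s+t)-\kappa_Y(d_\ell s)\}$. Hence, allowing infinite values,

$$\kappa_X(s+b_jt)-\kappa_X(s)\le\max_\ell\{\kappa_Y(d_\ell s+t)-\kappa_Y(d_\ell s)\}+C(1+|t|).\tag{9}$$

Let $R$ be the supremum of those $r$ for which both functions are finite on $[-r,r]$. Lemma 3 gives $R>0$. Suppose that $R<\infty$, and take $|s|<R$ and $t=\pm(1-\rho)R$. The right side of (9) is then finite, so $\kappa_X$ is finite on $(-R',R')$, where $R'=R+\rho(1-\rho)R$. By symmetry, so is $\kappa_Y$. This contradicts the definition of $R$, so $R=\infty$.

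Now let $S(r)$ be the maximum of $|\kappa_X'|$ and $|\kappa_Y'|$ on $[-r,r]$. Given $|s|\le r$, choose $t=\pm1$ so that $b_jt\kappa_X'(s)\ge0$. By convexity, the left side of (9) is at least $\rho|\kappa_X'(s)|$. By the mean value theorem, the right side is at most $S(\rho r+1)+C$. Combining this with the symmetric inequality gives

$$\rho S(r)\le S(\rho r+1)+C.$$

The numbers $r_n=(1-\rho)^{-1}+\rho^{-n}$ satisfy $\rho r_n+1=r_{n-1}$. Therefore

$$\rho^nS(r_n)\le\rho^{n-1}S(r_{n-1})+C\rho^{n-1},$$

and $\rho^nS(r_n)$ is bounded. Since $S$ is nondecreasing, $S(r)\le C(1+r)$. ∎

**Lemma 6** *Neither $X$ nor $Y$ is bounded.*

**Proof:** Suppose that the support of $X$ has finite endpoints $x_-<x_+$. By (T1), the distribution of $Y$ under $P_s$ converges weakly to that of $b_Jx_\pm+\epsilon$ as $s\to\pm\infty$. Both limits have densities.

If $d_\ell\ne0$, the conditional distribution of $Y$ in (T2) converges weakly on $[-\infty,\infty]$ to a point mass at an endpoint of the support of $Y$. The limits above have no atoms, so $P_s(L=\ell)\to0$ for each such $\ell$. If $d_\ell=0$, the conditional density in (T2) is $k$ for every $s$. Thus $b_Jx_-+\epsilon$ and $b_Jx_++\epsilon$ both have density $k$.

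The strictly convex function $q(x)=E(b_Jx+\epsilon)^2$ therefore satisfies

$$q(x_-)=q(x_+)=EY^2=Eq(X).$$

This is impossible, because $x_-<X<x_+$ almost surely. The claim for $Y$ follows by symmetry. ∎

**Lemma 7** *If $b_j\ne0$, then $f_j$ is normal. Writing $v_j$ for its variance, the numbers $\theta_j=b_j/v_j$ for these $j$ are distinct. The corresponding statements hold for the reverse model.*

**Proof:** Replacing $(X,Y)$ by $(-X,-Y)$ leaves all slopes unchanged, so by Lemma 6 we may assume that $X$ is unbounded above. Lemma 5 and the mean value theorem give $s_n\in[n,2n]$ for which $\kappa_X''(s_n)$ is bounded. Put $x_n=\kappa_X'(s_n)$, so that $x_n\to\infty$. Under $P_{s_n}$, the variable $X-x_n$ has mean zero and bounded variance. Passing to a subsequence, we may assume that it converges in distribution to some $U$ and that $P_{s_n}(L=\ell)\to p_\ell$ for each $\ell$.

*Locating the reverse components.* Fix $\ell$ with $p_\ell>0$, and write $P_{n,\ell}=P_{s_n}(\,\cdot\mid L=\ell)$. By (T2) and the law of total variance,

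$$\kappa_X''(s_n)\ge P_{s_n}(L=\ell)\,d_\ell^2\,\operatorname{Var}_{n,\ell}(Y).$$

Hence $Y$ has bounded variance under $P_{n,\ell}$. When $d_\ell=0$, this follows directly from (T2). The mean of $Y$ under $P_{n,\ell}$ is $\kappa_Y'(d_\ell s_n)$.

By (T1), both $X-x_n$ and $\min_j|Y-b_jx_n|$ are tight under $P_{s_n}$. They are also tight under $P_{n,\ell}$, because $p_\ell>0$. It follows that $\min_j|\kappa_Y'(d_\ell s_n)-b_jx_n|$ is bounded. Along a further subsequence, there is thus an index $j(\ell)$ such that

$$\kappa_Y'(d_\ell s_n)=b_{j(\ell)}x_n+O(1),\tag{10}$$

and the distribution of $(X-x_n,\ Y-b_{j(\ell)}x_n)$ under $P_{n,\ell}$ converges weakly to a probability measure $\Pi_\ell$. We choose one subsequence that works for every $\ell$ with $p_\ell>0$. By (10), $d_\ell=0$ implies $b_{j(\ell)}=0$.

*Matching the components.* Let $\phi$ be continuous with compact support. We compute the limit of $E_{s_n}\phi(X-x_n,Y-b_jx_n)$ by conditioning first on $J$ and then on $L$. Components located near $b_ix_n$ with $i\ne j$ contribute nothing in the limit, since $|b_i-b_j|x_n\to\infty$. We obtain

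$$\lambda_j\operatorname{Law}(U,\ b_jU+\epsilon_j)=\sum_{\ell:\,p_\ell>0,\ j(\ell)=j}p_\ell\Pi_\ell.\tag{11}$$

For each nonzero $b_j$, the sum is nonempty and involves only nonzero $d_\ell$. Different values of $j$ involve disjoint sets of indices $\ell$. Hence there are at least as many nonzero $d_\ell$ as nonzero $b_j$. The same argument with $X$ and $Y$ exchanged gives the opposite inequality. For each nonzero $b_j$, the sum in (11) therefore has exactly one term, whose index we call $\ell(j)$.

*Normality.* Write $b=b_j\neq0$ and $d=d_{\ell(j)}\neq0$. Under $P_{n,\ell(j)}$, the variables $Y$ and $X-dY$ are independent. Independence is preserved by translations and weak limits, so (11) shows that

$$bU+\epsilon_j\quad\text{and}\quad(1-bd)U-d\epsilon_j$$

are independent. All four coefficients are nonzero, so $U$ and $\epsilon_j$ are normal by the Darmois–Skitovich theorem. The variance $v_j$ is positive because $\epsilon_j$ has a density.

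*Distinctness.* Let $\sigma^2=\operatorname{Var}U$. The two independent forms have zero covariance, so $b(1-bd)\sigma^2=dv_j$. Hence $\sigma^2>0$ and

$$\frac1{d_{\ell(j)}}=b_j+\frac1{\sigma^2\theta_j}.\tag{12}$$

Suppose that $\theta_i=\theta_j$ for two nonzero slopes $b_i<b_j$. Then $b_i$ and $b_j$ have the same sign, and by (12) so do $d_{\ell(i)}$ and $d_{\ell(j)}$. Equation (12) thus gives $d_{\ell(i)}>d_{\ell(j)}$. But $\kappa_Y'$ is increasing and $x_n\to\infty$, so (10) gives $d_{\ell(i)}<d_{\ell(j)}$. This contradiction proves distinctness. The statements about the reverse model follow by symmetry. ∎

### A.5 Returning to the original density

Lemma 7 matches the components only in a limit. The next lemma lets us match them exactly. We say that a function has *finite rank* if it is a finite sum of products $u(x)w(y)$ of real measurable functions.

**Lemma 8** *Let $t_1,\dots,t_r$ be distinct real numbers, and let $R_1,\dots,R_r$ have finite rank. If $\sum_ie^{t_ixy}R_i(x,y)=0$ almost everywhere, then each $R_i=0$ almost everywhere.*

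**Proof:** Suppose not, and discard those $R_i$ that vanish almost everywhere. Write each remaining one, up to a null set, as $\sum_au_{ia}(x)w_{ia}(y)$ with as few terms as possible. For each $i$, the $w_{ia}$ are then linearly independent modulo null sets, and no $u_{ia}$ vanishes almost everywhere. Put

$$\omega(y)=\frac{e^{-y^2}}{1+\sum_{i,a}w_{ia}(y)^2}.$$

For each complex $z$, the functions $\phi_{ia}^z(y)=e^{t_izy}w_{ia}(y)$ belong to $L^2(\omega)$. By the hypothesis and Fubini's theorem, they are linearly dependent for a set of real $z$ of positive measure.

Fix a complex number $\zeta$. The determinant of the matrix with entries

$$\int\phi_{ia}^z(y)\,\overline{\phi_{i'a'}^\zeta(y)}\,\omega(y)\,dy$$

is an entire function of $z$. It vanishes on that set of real numbers, and hence everywhere. Taking $z=\zeta=\mathrm i\xi$ shows that the matrix with entries

$$\int e^{\mathrm i(t_i-t_{i'})\xi y}\,w_{ia}(y)w_{i'a'}(y)\,\omega(y)\,dy$$

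is singular for every real $\xi$. As $\xi\to\infty$, the entries with $i\ne i'$ tend to zero by the Riemann–Lebesgue lemma. The diagonal blocks are fixed nonsingular Gram matrices. The limit is therefore nonsingular, a contradiction. ∎

**Completion of the proof of Theorem 1:** If $b_j\ne0$, expanding the exponent of the normal density $f_j$ shows that

$$\lambda_jh(x)f_j(y-b_jx)=e^{\theta_jxy}u_j(x)w_j(y)$$

for some functions $u_j$ and $w_j$. If $b_j=0$, the same holds with $\theta_j=0$. By Lemma 7, the numbers $\theta_1,\dots,\theta_m$ are distinct. The terms of (4) have the same form, again with distinct exponents. No term on either side vanishes almost everywhere.

We apply Lemma 8 to the difference of (3) and (4), grouping terms with equal exponents. It shows that $m=m'$ and that, after relabeling,

$$\lambda_jh(x)f_j(y-b_jx)=\pi_jk(y)g_j(x-d_jy),\qquad1\le j\le m,\tag{13}$$

with $b_j=0$ exactly when $d_j=0$. Integrating (13) gives $\lambda_j=\pi_j$, so every component has marginals $h$ and $k$.

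Choose $j$ with $b_j\ne0$. By (13), $b_jX+\epsilon_j$ is independent of $(1-b_jd_j)X-d_j\epsilon_j$. Lemma 2 and the Darmois–Skitovich theorem give $h=N(\mu_X,\sigma_X^2)$. The density $k$ of $b_jX+\epsilon_j$ is then also normal, say $N(\mu_Y,\sigma_Y^2)$.

Finally, $b_jX+\epsilon_j$ has density $k$ for every $j$. Dividing characteristic functions gives (5), and the variances are positive because the $f_j$ are densities. Each component in (13) is now bivariate normal, and its conditional distribution of $X$ given $Y$ yields the stated $d_j$ and $g_j$. ∎

## B Remaining proofs

**Proof of Theorem 2:** Suppose that the two listed conditions hold. Theorem 1, applied conditionally on $\mathbf Z=\mathbf z$, gives a reverse model. Its weights, slopes, and error variances are constant, and its error means are affine in $\mathbf z$. This proves sufficiency.

Conversely, suppose that $X$ has conditional density $\sum_\ell\pi_\ell g_\ell(x-d_\ell y-\mathbf z^\top\boldsymbol\delta_\ell)$, with distinct pairs $(d_\ell,\boldsymbol\delta_\ell)$. After merging components with equal $b_j$ or equal $d_\ell$, we may apply Theorem 1 to the conditional density of $(X,Y)$ for all $\mathbf z$ in a set $\mathcal Z$ of probability one. This set has positive Lebesgue measure. We obtain functions $\mu_X,\mu_Y,\sigma_X,\sigma_Y$ on $\mathcal Z$.

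Fix a value $b$ taken by the $b_j$. Let $I$ be a random element of $\{j:b_j=b\}$, with probabilities proportional to $\lambda_j$, and put $V_{\mathbf z}=\epsilon_I+\mathbf z^\top\boldsymbol\gamma_I$. This merged error is normal for $\mathbf z\in\mathcal Z$. Hence each $\epsilon_j$ involved has a finite moment generating function, and

$$\log Ee^{V_{\mathbf z}}=EV_{\mathbf z}+\tfrac12\operatorname{Var}V_{\mathbf z}$$

on $\mathcal Z$. Both sides are analytic in $\mathbf z$, so they agree everywhere. The left side is $O(1+\|\mathbf z\|)$, so the quadratic part $\frac12\operatorname{Var}(\mathbf z^\top\boldsymbol\gamma_I)$ of the right side must vanish. Thus $\boldsymbol\gamma_I$ is constant, and only one $j$ has $b_j=b$.

It follows that the $b_j$ are distinct and that each $f_j$ is normal, say $N(a_j,v_j)$. In the same way, $g_\ell=N(c_\ell,v'_\ell)$. On $\mathcal Z$, Theorem 1 now gives

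$$\begin{aligned}\mu_Y(\mathbf z)-b_j\mu_X(\mathbf z)&=a_j+\mathbf z^\top\boldsymbol\gamma_j,&\qquad\sigma_Y^2(\mathbf z)-b_j^2\sigma_X^2(\mathbf z)&=v_j,\\\mu_X(\mathbf z)-d_\ell\mu_Y(\mathbf z)&=c_\ell+\mathbf z^\top\boldsymbol\delta_\ell,&\sigma_X^2(\mathbf z)-d_\ell^2\sigma_Y^2(\mathbf z)&=v'_\ell.\end{aligned}$$

By Lemma 4, $|b_jd_\ell|<1$, so both linear systems are nonsingular. The means are therefore affine and the variances constant on $\mathcal Z$. With these affine and constant extensions, the displayed identities hold for all $\mathbf z$. ∎

**Proof of Corollary 1:** Merge parallel components. Each merged error is the sum of a variable with density $f$ and an independent intercept taking finitely many values. If a reverse model exists, Theorem 2 (or Theorem 1, if $\mathbf Z$ is absent) gives condition 2 and shows that every merged error is normal.

By the theorem of Cramér (1936), independent summands of a normal variable are normal, possibly degenerate. Thus $f$ is normal and each random intercept is constant, so no merging occurred. All the error variances are equal, so the $b_j^2$ are equal. Since the $b_j$ are distinct, either $m=1$, or $m=2$ with slopes $\pm b$. At $x=\mu_X(\mathbf z)$, every component has conditional mean $\mu_Y(\mathbf z)$. This gives condition 3.

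Conversely, suppose that the three conditions hold. Let $\mu_Y(\mathbf z)$ be the common conditional mean of the components at $x=\mu_X(\mathbf z)$, and let $\sigma_Y^2$ be $b_1^2\sigma_X^2$ plus the variance of $f$. The conditions of Theorem 2 are then satisfied. ∎

**Proof of Theorem 3:** We use induction on the number of nodes, the case of one node being trivial. Let $Y$ be a node with no children in $G$. Its conditional distribution given all other nodes is its mixture of regressions in $G$.

Suppose that $Y$ has a child in $G'$. Fix a topological order of $G'$, and let $X$ be the last child of $Y$ in that order. Let $\mathbf Z$ consist of the nodes before $X$ other than $Y$, and let $\mathbf U$ consist of the nodes after $X$.

No node of $\mathbf U$ has $Y$ as a parent in $G'$, so $Y$ and $\mathbf U$ are conditionally independent given $(X,\mathbf Z)$. By Lemma 1, none of the parents of $Y$ in $G$ lies in $\mathbf U$. The mixture for $Y$ in $G$ is therefore also the conditional distribution of $Y$ given $(X,\mathbf Z)$.

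According to $G'$, the node $X$ follows a finite mixture of linear regressions on $(Y,\mathbf Z)$ with a nonzero coefficient of $Y$. By Lemma 1, $X$ and $Y$ are conditionally dependent given $\mathbf Z$, so $X$ has a nonzero coefficient in the mixture for $Y$. Theorem 2 and Corollary 1 now contradict Condition N at $Y$.

Hence $Y$ has no children in either graph. By Lemma 1, its parents in either graph are exactly those nodes on which it depends conditionally on all the remaining nodes. The two parent sets therefore agree. Integrating out $Y$ and applying the induction hypothesis completes the proof. ∎

**Proof of Corollary 2:** The conditional distribution of $W_t$ given the previous $p$ values has a density, and hence so does its conditional distribution given any subset of them. Thus $(W_0,\dots,W_p)$ has a density. If the process were time reversible, $W_0$ would follow a finite mixture of linear regressions on $(W_1,\dots,W_p)$. Theorem 2 and Corollary 1, with $Y=W_p$ and $X=W_0$, show that this contradicts Condition N. ∎

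**Proof of Proposition 1:** Let $F_0$ be the true distribution function, and put $\Delta=\inf_{F\in\mathcal R_M}\|F_0-F\|_\infty$. We first show that $\Delta>0$.

Otherwise there are pairs $(X_r,Y_r)$ converging in distribution to $(X,Y)$, with $X_r=D_rY_r+\eta_r$. Here $(D_r,\eta_r)$ is independent of $Y_r$, and $D_r$ takes at most $M$ values. Let $Y_r'$ be a copy of $Y_r$ that is independent of all these variables. Both $D_rY_r+\eta_r$ and $D_rY_r'+\eta_r$ are tight, so $D_r(Y_r-Y_r')$ is tight. The limiting distribution of $Y_r-Y_r'$ has no atom at zero, so $D_r$ is tight, and hence so is $\eta_r$.

Let $(D,\eta)$ be a subsequential limit, taken independent of $Y$. Then $D$ takes at most $M$ values, and $(X,Y)$ has the same distribution as $(DY+\eta,Y)$. If $B$ is a Lebesgue null set, then

$$P(D=d,\ \eta\in B)\le P(X-dY\in B)=0.$$

Thus $\eta$ has a density conditionally on each value of $D$, and (4) holds. This contradicts Theorem 1.

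Since $F_0\in\mathcal F_M$, the triangle inequality gives (6) whenever $\|F_n-F_0\|_\infty<\Delta/2$. Kiefer (1961) shows that there are constants $C,c_0>0$ such that $P(\|F_n-F_0\|_\infty\ge r)\le Ce^{-c_0nr^2}$ for every bivariate distribution, every $n$, and every $r>0$. Taking $r=\Delta/2$ proves the result. ∎
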